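\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\uot}{\widetilde{\mathrm{UOT}}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dtw}{dtw}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Price of Continuity in Averaging\\ Spatio-temporal Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
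Smooth variants of dynamic time warping (DTW) lead to averages of time series that depend continuously on the data. We show that this continuity has a cost which no choice of loss can remove. Given $N\ge2$ warped and perturbed copies of a template, each with $T$ frames in $\R^p$, call \emph{distortion} the worst ratio between the error of the average and the largest error of an input. Returning one of the inputs has distortion $1$. Among methods that are continuous and ignore the order of their inputs, the optimal distortion is $\Theta(T)$. This holds for the discrete Fr\'echet distance for all $N$ and $p$, and for every $\ell^q$ version of DTW when $N$ is even and $p\ge T$. If $N$ is even and $p$ exceeds the output length, every such method erases some oscillating template entirely, although its inputs are $O(1/T)$-close to time shifts of that template. For methods with a moderate Lipschitz constant, most spatial patterns are nearly erased in high dimension. The lower bounds apply to Soft-DTW barycenter iterations, including those with an optimal transport cost. We give a linear-time method that attains the bound $O(T)$, and a second method whose Fr\'echet distortion is proportional to the number of oscillations of the template.
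\end{abstract}

\section{Introduction}

Repeated recordings of a process rarely unfold at the same pace. Their frame-by-frame mean blurs the process and can erase it if it oscillates. In brain imaging, this is why oscillations that are not locked to the stimulus are missing from averaged recordings \citep{tallon}. The usual remedy is to summarize series $x^1,\dots,x^N$ by a Fr\'echet mean
\begin{equation}\label{eq:frechet}
\bar x\in\argmin_{y}\frac1N\sum_{i=1}^N\mathcal L(x^i,y),
\end{equation}
where the loss $\mathcal L$ tolerates changes of pace. With DTW \citep{sakoe,petitjean}, the result jumps when two alignments tie. Soft-DTW \citep{cuturi17} replaces the best alignment by a smooth mixture of alignments. \citet{janati22} combined it with unbalanced optimal transport, with the aim of finding a template despite shifts in time, space and mass. Each iteration of their method, called STA, is continuous in the data. They prove that stationary points of its spatial step are global minimizers, but have no guarantee for the temporal alternation.

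One may hope that a better loss or a better smoothing parameter would supply such a guarantee. We ask whether \emph{any} method can depend continuously on its inputs, treat them alike, and return approximately the template whenever all inputs are approximately warps of it.

Formally, let $\X_T=(\R^p)^T$ and let $d_q$ be the $\ell^q$ version of DTW, recalled in Section~\ref{s:cancel}. A \emph{rule} is a continuous map $M:\X_T^N\to\X_{T'}$. It is \emph{symmetric} if it is invariant under permutations of the $N$ inputs. Its \emph{distortion} $\kappa_q(M)$ is the least $\kappa$ such that
\begin{equation}\label{eq:distortion}
d_q\big(M(x^1,\dots,x^N),z\big)\le\kappa\,\max_i d_q(x^i,z)
\end{equation}
for all inputs and all templates $z$ of length at most $T$. Neither requirement costs anything alone. Returning $x^1$ is continuous, returning the lexicographically smallest input is symmetric, and both satisfy \eqref{eq:distortion} with $\kappa=1$. Our main result gives the cost of asking for both.

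\begin{theorem}\label{thm:main}
Let $T\ge39$, $N\ge2$, $p\ge1$ and $1\le q\le\infty$. Let $\kappa_q^\star$ be the infimum of $\kappa_q(M)$ over symmetric rules of any output length. For an absolute constant $c>0$,
\[
c\,T^{1-1/q}\le\kappa_q^\star\le10\,T,
\qquad\text{and}\qquad
\kappa_q^\star\ge c\,T^{1-1/q}\min(p,T)^{1/q}\quad\text{if $N$ is even}.
\]
In particular, $\kappa^\star_\infty=\Theta(T)$ for all $N$ and $p$, and $\kappa^\star_q=\Theta(T)$ for all $q$ when $N$ is even and $p\ge T$.
\end{theorem}

The case $p\ge T$ is common for videos and brain images. There, the usual squared DTW loss is inflated by a factor of order $T^2$.

\paragraph{Related work}
The negative results on DTW averaging that we know of concern a particular loss or algorithm. The DTW mean is NP-hard to compute \citep{bulteau}, although it takes polynomial time for fixed $N$ \citep{brill}. \citet{jain} examines the accuracy of DTW averages, and \citet{blondel} analyze the bias of Soft-DTW. Such results leave room for other smooth constructions, for instance learned warps \citep{dtan} or other elastic losses \citep{holder}. Theorem~\ref{thm:main} limits all continuous symmetric methods at once, already for $N=2$.

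The absence of continuous symmetric means on the circle goes back to \citet{aumann} and \citet{eckmann}. It underlies topological social choice \citep{chichilnisky,weinberger}, and we reuse its degree count. Topological limits on continuous methods also appear in approximation theory \citep{devore} and in canonicalization \citep{dym}. These results do not apply directly here. The space of series modulo warping is contractible, and continuous symmetric means that are exact on warps do exist (Section~\ref{s:upper}). The obstruction comes from loops of diameter $O(1/T)$ that cannot be contracted within a ball of constant radius. On the constructive side, registration by accumulated variation is a known device \citep{chakraborty}. We combine it with a median and show that the resulting distortion has the optimal order.

\paragraph{Challenges and contributions}
\begin{itemize}
\item A lower bound cannot use any formula for the average. We use the fact that a slowly modulated oscillation is close in DTW to its own negative. For even $N$ and $p>T'$, the Borsuk--Ulam theorem then gives a spatial pattern that is absent from every output frame. For rules with Lipschitz constant $L\ll\min(T,\sqrt p)$, a random pattern is nearly absent, even when the inputs are exact delays.
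\item In low dimension, or for long outputs, there are too many frames to cancel. We define a phase that is invariant under warping and vanishes only where the output is wrong. For scalar series, we build a loop of nearly exact warps along which this phase turns once.
\item A matching rule must be continuous and yet exact on warps. We give one that runs in linear time. A second rule has a $d_\infty$ distortion proportional to the number of oscillations of the template. On templates with a bounded $s$-th derivative, it turns an input error $\delta\le1$ into $O(\delta^{s/(s+1)})$. This exponent is optimal for even $N$ and $p>T'$.
\item We transfer the lower bound to the transport cost of STA, for a positive definite Gibbs kernel. It persists if one keeps the best of several runs, provided their number is small compared with $p$.
\end{itemize}

\paragraph{Structure}
Section~\ref{s:cancel} proves the cancellation results. Section~\ref{s:phase} gives lower bounds for every dimension and output length. Section~\ref{s:upper} presents the two rules and completes the proof of Theorem~\ref{thm:main}. Section~\ref{s:sta} treats Soft-DTW and STA barycenters.

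\paragraph{Notation}
We write $[t]=\{1,\dots,t\}$ and $r_+=\max(r,0)$. Frames carry the Euclidean norm, and $\|x\|_\infty=\max_t\|x_t\|$. For a scalar series $a$ and a vector $v$, the series $av$ has frames $a_tv$. Series may be indexed by any interval of integers. With $\nu=\lceil N/2\rceil$, the symbol $\med$ denotes the $\nu$-th smallest of $N$ numbers.

\section{Averaging rules and cancellation}\label{s:cancel}

\subsection{Background}

\paragraph{Alignments}
An alignment of two series of lengths $T$ and $T_0$ is a path of cells from $(1,1)$ to $(T,T_0)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. Equivalently, it matches each $t\in[T]$ with an integer interval $[l_t,h_t]$, where
\begin{equation}\label{eq:intervals}
l_1=1,\qquad h_T=T_0,\qquad l_t\le h_t,\qquad h_t\le l_{t+1}\le h_t+1 .
\end{equation}
Its $\ell^q$ cost for $(x,z)$ is the $\ell^q$ norm of the numbers $\|x_t-z_k\|$ over its cells $(t,k)$, and $d_q(x,z)$ is the least such cost. Thus $d_2^2$ is DTW with the squared Euclidean cost. The discrete Fr\'echet distance $d_\infty$ satisfies the triangle inequality, and $d_\infty\le d_q$.

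We call $x\in\X_T$ an \emph{$\eta$-copy} of $z$ if $\|x_t-z_{\phi(t)}\|\le\eta$ for all $t$, for some nondecreasing surjection $\phi$. In that case $d_q(x,z)\le T^{1/q}\eta$. A $0$-copy is a \emph{warp}. A rule is \emph{unanimous} if $d_\infty(M(x,\dots,x),x)=0$ for all $x$. By \eqref{eq:distortion}, every rule with finite distortion is unanimous.

\paragraph{Wave packets}
Fix an integer $n\ge3$ with $12n+3\le T$. The largest choice satisfies $T\le17n$. Define
\begin{equation}\label{eq:packet}
B(s)=\min\Big\{1,\ \frac{s_+}n,\ \frac{(6n-s)_+}n\Big\},\qquad w_k=(-1)^kB(k).
\end{equation}
The envelope $B$ is $(1/n)$-Lipschitz, equals $1$ on $[n,5n]$ and vanishes outside $(0,6n)$. Our basic template is $w=(w_0,\dots,w_{6n})$. Let $\bar w=(w_0,\dots,w_{T-1})$ be its padding with zeros. Since $|w_k+w_{k-1}|\le1/n$, negating the packet is almost the same as delaying it by one frame:
\begin{equation}\label{eq:negative}
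\text{both $\bar w$ and $-\bar w$ are $(1/n)$-copies of $w$.}
\end{equation}

\paragraph{Topological tools}
The Borsuk--Ulam theorem states that an odd continuous map $S^{p-1}\to\R^k$ has a zero if $k<p$. We also use the following case of a theorem of \citet{dold}. If $\zeta\neq1$ is a root of unity and $g$ is a continuous map from the unit sphere of $\C^{k+1}$ to $\C^k$ with $g(\zeta v)=\zeta g(v)$, then $g$ has a zero.

\subsection{Complete cancellation}

A symmetric method that commutes with negation must send the pair $(\bar w,-\bar w)$ to zero. One can try to avoid this by breaking the sign symmetry. With enough spatial dimensions, no continuous rule succeeds.

\begin{proposition}\label{prop:cancel}
Let $M$ be a symmetric rule, with $N$ even and $p>T'$. For every $a\in\R^T$ there is a unit vector $v$ with the following property. When half of the inputs equal $av$ and half equal $-av$, every output frame is orthogonal to $v$.
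\end{proposition}
\begin{proof}
Let $M(v)$ be the output for these inputs. Symmetry gives $M(-v)=M(v)$. Hence $v\mapsto(\langle M_t(v),v\rangle)_{t\le T'}$ is an odd continuous map $S^{p-1}\to\R^{T'}$, and it has a zero.
\end{proof}

For $a=\bar w$, all inputs are $(1/n)$-copies of the template $wv$, which has amplitude $1$, and the output has no component along $v$. The argument extends to other values of $N$.

\begin{proposition}\label{prop:dold}
Let $\ell$ be a divisor of $N$ with $2\le\ell\le n$, and let $p\ge2T'+2$. Every symmetric rule has $\kappa_q(M)\ge(4n/T)^{1/q}\,n/\ell$. For the largest $n$, this is at least $T/(73\ell)$.
\end{proposition}
\begin{proof}
Identify a subspace of $\R^p$ with $\C^{T'+1}$, and let $\zeta=e^{2\pi\mathrm i/\ell}$. For a unit vector $v$ in it, use $N/\ell$ copies of each series $(\zeta^{t-j}B(t)v)_{0\le t<T}$, for $0\le j<\ell$. A delay by $j$ frames shows that each is an $(\ell/n)$-copy of $z=(\zeta^kB(k)v)_{0\le k\le6n}$.

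Replacing $v$ by $\zeta v$ permutes the inputs. Let $g_t(v)$ be the Hermitian product, linear in $v$, of $v$ with the projection of the $t$-th output frame on the subspace. Then $g(\zeta v)=\zeta g(v)$, so $g$ vanishes at some $v$. There, every output frame is orthogonal to every frame of $z$. Since $z$ has more than $4n$ frames of norm $1$, the $d_q$ error is at least $(4n)^{1/q}$.
\end{proof}

\subsection{Cancellation is typical for stable rules}

A rule that is merely continuous may fail on a very small set. A Lipschitz bound makes the failure typical, and it removes the need to perturb the inputs.

\begin{proposition}\label{prop:typical}
Let $a\in[-1,1]^T$, and let $a^+$ be a delayed version of $a$ with $\|a+a^+\|_\infty\le\eta$. Let $p\ge2$, let $v$ be uniform on $S^{p-1}$, and let $M$ be a rule with $M(0,\dots,0)=0$.

\emph{(i)} Suppose that $M$ is symmetric and $\|M(x)-M(y)\|_\infty\le L\max_i\|x^i-y^i\|_\infty$. If half of the inputs are $av$ and half are $a^+v$, then for every $t$,
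\[
\big(\E\langle M_t,v\rangle^2\big)^{1/2}\le L\eta+\frac{2L}{\sqrt{p-1}} .
\]

\emph{(ii)} Suppose instead, without symmetry, that $\|M(x)-M(y)\|_\infty\le\sum_iL_i\|x^i-y^i\|_\infty$, and put $L=\sum_iL_i$. If independent fair coins set each input to $av$ or $a^+v$, the same bound holds with the additional term $(\sum_iL_i^2)^{1/2}$.
\end{proposition}
\begin{proof}
Replacing $a^+$ by $-a$ changes $M_t$ by at most $L\eta$. For $\epsilon\in\{\pm1\}^N$, put
\[
g(v,\epsilon)=\langle M_t(\epsilon_1av,\dots,\epsilon_Nav),v\rangle .
\]
The vector $M_t$ has norm at most $L$ and is $L$-Lipschitz in $v$, so $g$ is $2L$-Lipschitz in $v$. Also $g(-v,\epsilon)=-g(v,-\epsilon)$. The Poincar\'e inequality on the sphere gives $\E f^2\le4L^2/(p-1)$ for every odd $2L$-Lipschitz function $f$ \citep{ledoux}.

In (i), $-\epsilon$ is a permutation of $\epsilon$, so $g(\cdot,\epsilon)$ is odd. In (ii), the function $\E_\epsilon\, g(\cdot,\epsilon)$ is odd. Flipping $\epsilon_i$ changes $g$ by at most $2L_i$, so the Efron--Stein inequality bounds the variance of $g$ given $v$ by $\sum_iL_i^2$.
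\end{proof}

Consider for example a rule with $L_i=L/N$, so that all recordings have the same small influence. Under a random jitter of a single frame, it retains only a fraction $O(L/T+L/\sqrt p+L/\sqrt N)$ of the amplitude of the longest packet $\bar wv$.

\section{Lower bounds in every dimension}\label{s:phase}

\subsection{A phase that is invariant under warping}

The output of a rule may follow any timing, so fixed output indices need not fall inside the packet. We therefore read a real series $u$ against its own clock, which counts its large jumps. Let $\chi(r)=\min\{1,(2r-1)_+\}$ and $c_t=\sum_{s<t}\chi(|u_{s+1}-u_s|)$. Set $W_u=\sign(u_{t+1}-u_t)$ on $[c_t,c_{t+1})$, and $W_u=0$ after the last clock value. For an integer $m\ge0$, define
\[
G_m(u)=\int_m^{m+1}W_u(s)\,e^{\mathrm i\pi s}\,ds .
\]
The map $G_m$ is odd and is unchanged when frames are repeated. It is continuous, because a step occupies no clock time when its increment is near zero. Direct integration gives
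\begin{equation}\label{eq:square}
W_u(s)=\sign\sin\pi(s-\varphi)\ \text{ a.e.\ on }(m,m+1)\quad\Longrightarrow\quad G_m(u)=\frac{2\mathrm i}\pi e^{\mathrm i\pi\varphi}\ne0 .
\end{equation}

\begin{lemma}\label{lem:phase}
Suppose that $G_m(u)=0$ for $k$ integers $m\in[2n,3n-1]$. Then every alignment of $u$ and $w$ has at least $k/4$ cells $(t,j)$ with $|u_t-w_j|>1/4$.
\end{lemma}
\begin{proof}
Call these cells bad, and let $b$ be their number. Since $k\le n$, we may assume $b<n/4$. Repeat frames of $u$ so that it has one frame per cell, which does not change $W_u$. Call a step bad if one of its two cells is bad. There are at most $2b$ bad steps.

Every step takes at most one unit of clock time. A good step that keeps $j$ fixed changes $u$ by at most $1/2$, so it takes no time. A good step that advances $j$ within $[n,5n]$ changes $u$ by at least $3/2$, in the same direction as $w$, so it takes exactly one unit. The clock is therefore at most $n+2b<2n$ when $j$ first reaches $n$, and at least $4n-2b>3n$ when $j$ first reaches $5n$.

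Fix $m\in[2n,3n-1]$. The steps whose closed clock intervals meet $(m,m+1)$ are consecutive and have $j\in[n,5n]$. If all are good, those of positive duration have duration $1$ and alternating signs. Then $G_m(u)\neq0$ by \eqref{eq:square}. Each bad step meets at most two of these open windows, so $k\le4b$.
\end{proof}

\subsection{The number of errors grows with the dimension}

\begin{proposition}\label{prop:many}
Let $N$ be even, and let $M^1,\dots,M^J$ be symmetric rules of any output lengths. Put $k=\min\{n,\lfloor(p-1)/(2J)\rfloor\}$. There are a unit vector $v$ and inputs that are $(1/n)$-copies of $wv$ with the following property. Every alignment of any of the $J$ outputs with $wv$ has at least $k/4$ cells with error greater than $1/4$.
\end{proposition}
\begin{proof}
Let half of the inputs be $\bar wv$ and half $-\bar wv$. These are $(1/n)$-copies of $wv$ by \eqref{eq:negative}. As before, the real series $u^r(v)=(\langle M^r_t(v),v\rangle)_t$ is odd in $v$. The numbers $G_m(u^r(v))$, for $r\le J$ and $2n\le m<2n+k$, define an odd continuous map $S^{p-1}\to\R^{2kJ}$. It has a zero because $2kJ<p$. Since $\|M^r_t(v)-w_jv\|\ge|u^r_t(v)-w_j|$, Lemma~\ref{lem:phase} concludes.
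\end{proof}

\subsection{Scalar series and any number of inputs}

When $p=1$ there is no pattern to rotate, so we slide the envelope over the oscillation. After a slide by one period the packet has its original shape, but it is delayed by two frames. A continuous path of warps cannot undo this delay. We close the loop by letting the whole packet cross a repeated frame.

\begin{lemma}\label{lem:loop}
There is a loop $\gamma$ in $\R^T$, based at a warp of $w$, which consists of $(1/n)$-copies of $w$ with values in $[-1,1]$. Along it, $G_{2n}$ does not vanish and has winding number $1$.
\end{lemma}
\begin{proof}
Put $w^\theta_k=(-1)^kB(k-\theta)$ for $k\in\mathbb Z$. Consider two families of series of length $12n+3$, padded with zeros to length $T$:
\begin{align*}
P(\theta)&=(w^\theta_{-6n},\dots,w^\theta_{6n+2}),&&-6n\le\theta\le2,\\
Q(\theta)&=(w^\theta_{-6n},\dots,w^\theta_{-1},\ w^\theta_0,w^\theta_0,w^\theta_0,\ w^\theta_1,\dots,w^\theta_{6n}),&&-6n\le\theta\le0 .
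\end{align*}
We have $P(-6n)=Q(-6n)$, because $w_k^{-6n}=0$ for $k\ge0$. We also have $Q(0)=P(2)$, because $w^0_k=0$ for $k\le0$ and $w^0_{k-2}=w^2_k$. Let $\gamma$ follow $P$ from $\theta=2$ down to $-6n$, then $Q$ from $-6n$ up to $0$.

Given $\theta$, choose an even integer $e$ in the same parameter range with $|e-\theta|\le1$. Match each entry $w_k^\theta$ with the frame of $w$ whose index is $k-e$, clipped to $[0,6n]$. This matching is surjective and its errors are $|B(k-\theta)-B(k-e)|\le1/n$. They vanish at the base point $P(2)$.

Both $P(\theta)$ and $Q(\theta)$ contain the whole support of $w^\theta$ and have zeros at both ends. So $G_{2n}$ takes the same value $\Gamma(\theta)$ on them, and $\Gamma$ extends to a $2$-periodic function. For $\theta\in[0,2]$, all steps of $w^\theta$ between the indices $n+2$ and $5n$ take one unit of time, and they cover the window $(2n,2n+1)$. By \eqref{eq:square}, $\Gamma(\theta)=(2\mathrm i/\pi)e^{\mathrm i\pi\varphi(\theta)}$, where $\varphi(\theta)$ is the clock of $w^\theta$ at index $2n-1$. The function $\varphi$ is continuous. Moreover $\varphi(2)$ is the clock of $w^0$ at index $2n-3$, which is $\varphi(0)-2$. Thus $\Gamma$ winds $-1$ times per period. The net change of $\theta$ along $\gamma$ is $-2$, so the winding number is $1$.
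\end{proof}

\begin{proposition}\label{prop:veto}
Let $p\ge1$ and $N\ge2$, and let $z=wv$ for a fixed unit vector $v$. Every unanimous rule $M$ has $d_\infty(M(x),z)>1/4$ for some input $x$ of one of the following two kinds.

\emph{(a)} All $N$ series are $(1/n)$-copies of $z$.

\emph{(b)} All series but one are equal to the same warp of $z$, and the remaining one is bounded by $1$.

If $M$ is symmetric, it fails in this way on an input of kind (a).
\end{proposition}
\begin{proof}
For real series $y^1,\dots,y^N$, let $\Phi(y^1,\dots,y^N)$ be the value of $G_{2n}$ on $(\langle M_t(y^1v,\dots,y^Nv),v\rangle)_t$. By Lemma~\ref{lem:phase}, the error exceeds $1/4$ at every zero of $\Phi$.

Assume that $M$ fails on no input of kind (a). Then $\Phi$ has no zero on the torus obtained by letting each $y^i$ run along $\gamma$. Let $\omega_i$ be its winding number when $y^i$ runs along $\gamma$ and the other series stay at the base point. The winding number along the diagonal is $\sum_i\omega_i$. By unanimity $\Phi(y,\dots,y)=G_{2n}(y)$, so Lemma~\ref{lem:loop} gives
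\[
\omega_1+\dots+\omega_N=1 .
\]
If $M$ is symmetric, the integers $\omega_i$ are equal, which is impossible. In general, some $\omega_i$ is nonzero. Keep the other series at the base point and shrink the $i$-th loop linearly to $0$. The winding number changes, so $\Phi$ vanishes at some input of kind (b).
\end{proof}

Giving up symmetry therefore has its own cost. A rule with distortion $\kappa_\infty\le n/4$ lets one recording overrule all the others, even when they are identical and however large $N$ is.

\section{Optimal rules}\label{s:upper}

Both rules have output length $T$ and rest on one observation. The median is monotone and commutes with adding a constant. Hence, if $N$ families $(l^i_t,h^i_t)$ satisfy \eqref{eq:intervals}, so does
\begin{equation}\label{eq:median}
l_t=\med_i l^i_t,\qquad h_t=\med_i h^i_t .
\end{equation}
The median of $N$ alignments with the template is thus an alignment. Each rule imitates it without knowing the template.

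\subsection{Averaging by arc length}

For a series $x$, let $\sigma_t(x)=\sum_{s<t}\|x_{s+1}-x_s\|$. Let $\widehat x:[0,\infty)\to\R^p$ follow the polygon through the frames of $x$ at unit speed, then stay at the last frame. It is $1$-Lipschitz, and $\widehat x(\sigma_t(x))=x_t$.

\begin{algorithm}[h]
\caption{Arc length average.}\label{alg:arc}
\begin{algorithmic}
\STATE {\bfseries Input:} $x^1,\dots,x^N\in\X_T$
\FOR{$t=1$ {\bfseries to} $T$}
\STATE $\tau_t=\med_i\sigma_t(x^i)$
\STATE $M_t=\frac1N\sum_i\widehat{x^i}(\tau_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:arc}
Suppose that an alignment of $x$ and $z$ has $\ell^1$ cost at most $E$. Then $|\sigma_t(x)-\sigma_k(z)|\le2E$ on each of its cells $(t,k)$, and $\|\widehat x(s)-\widehat z(s)\|\le3E$ for all $s\ge0$.
\end{lemma}
\begin{proof}
Traverse both polygons simultaneously, moving linearly from one cell to the next. The two moving points stay within distance $E$. On each step, the lengths travelled differ by at most the sum of the errors of its two cells. The accumulated lengths therefore differ by at most $2E$ at all times, which gives the first claim.

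If $s$ is at most the length of one of the polygons, consider a time at which that polygon has accumulated length $s$. The other parametrization is $1$-Lipschitz, so $\|\widehat x(s)-\widehat z(s)\|\le E+2E$. For larger $s$, both points are last frames.
\end{proof}

\begin{proposition}\label{prop:arc}
Algorithm~\ref{alg:arc} is a symmetric rule with $\kappa_q\le10T$ for every $q\in[1,\infty]$. Moreover $\|M(x)-M(y)\|_\infty\le5T\max_i\|x^i-y^i\|_\infty$.
\end{proposition}
\begin{proof}
Symmetry is clear. If every frame moves by at most $\eta$, apply Lemma~\ref{lem:arc} to the diagonal alignments, with $E=T\eta$. Then $\tau_t$ moves by at most $2E$ and each $\widehat{x^i}$ by at most $3E$. This gives the Lipschitz bound, hence continuity.

Now let $\delta=\max_id_q(x^i,z)$, and choose optimal alignments $(l_t^i,h_t^i)$. They have fewer than $2T$ cells, so their $\ell^1$ costs are at most $E=(2T)^{1-1/q}\delta$. Lemma~\ref{lem:arc} gives
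\[
\sigma_{h_t^i}(z)-2E\le\sigma_t(x^i)\le\sigma_{l^i_t}(z)+2E .
\]
Take medians over $i$. Since $\sigma_k(z)$ is nondecreasing in $k$, we get $|\tau_t-\sigma_k(z)|\le2E$ on every cell $(t,k)$ of the alignment \eqref{eq:median}. On such a cell,
\begin{equation}\label{eq:5E}
\|M_t-z_k\|\le\|M_t-\widehat z(\tau_t)\|+|\tau_t-\sigma_k(z)|\le5E .
\end{equation}
Hence $d_q(M,z)\le(2T)^{1/q}\,5E=10T\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:arc} is the upper bound. For the lower bounds, take the largest $n$, so that $n\ge T/17$. A symmetric rule with finite distortion is unanimous. Proposition~\ref{prop:veto} then gives $\kappa_q\ge n/(4T^{1/q})\ge T^{1-1/q}/68$. This also gives the second bound when $p\le2$.

If $N$ is even and $p\ge3$, Proposition~\ref{prop:many} with $J=1$ has $k\ge\min(p,T)/17$. It gives $\kappa_q\ge\frac n4\big(\frac k{4T}\big)^{1/q}$. Both bounds hold with $c=68^{-2}$.
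\end{proof}

\begin{remark}
The Lipschitz constant $5T$ also has the optimal order, for all $N\ge2$ and $p\ge1$. Suppose that a symmetric $L$-Lipschitz rule is exact whenever its inputs are warps of a common template. Its $d_\infty$ error on $(1/n)$-copies is at most $L/n$, so Proposition~\ref{prop:veto} forces $L>n/4$.
\end{remark}

\subsection{Adapting to the template}

Arc length accumulates noise even when the template is simple. We now show that, for $d_\infty$, repeated oscillation is the only reason for a large distortion.

\begin{definition}[Oscillation number]
For $\rho\ge0$, let $\osc_\rho(z)$ be the largest $m$ with the following property. There are points $a\ne b$ with $R=\|a-b\|\ge\rho$, and indices $k_1<\dots<k_m$, such that the frames $z_{k_j}$ lie alternately within $R/3$ of $a$ and of $b$.
\end{definition}

This number is at most the length of $z$, and at most $2$ for a monotone scalar series. To compare the progress of two inputs at time $t$, define
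\[
\Lambda_t(x,y)=\min_{g}\ \max_{s\le t}\|y_s-x_{g(s)}\|,
\]
where $g$ ranges over the nondecreasing maps $[t]\to[t]$. A small value means that $x$ has already shown everything that $y$ has shown. The function $\Lambda_t$ is continuous, and composing maps gives $\Lambda_t(x,y')\le\Lambda_t(x,y)+\Lambda_t(y,y')$. Algorithm~\ref{alg:adapt} averages the inputs that appear to be in median position.

\begin{algorithm}[h]
\caption{Average by soft ranking.}\label{alg:adapt}
\begin{algorithmic}
\STATE {\bfseries Input:} $x^1,\dots,x^N\in\X_T$
\FOR{$t=1$ {\bfseries to} $T$}
\STATE For each $i$, let $r_i$ be the least $r$ such that $\Lambda_t(x^i,x^j)\le r$ for at least $\nu$ indices $j$, and $\Lambda_t(x^j,x^i)\le r$ for at least $N+1-\nu$ indices $j$
\STATE $r_\star=\min_ir_i$
\STATE $\lambda_i=(2r_\star-r_i)_+$ if $r_\star>0$, and $\lambda_i=\mathbf 1\{r_i=0\}$ otherwise
\STATE $M_t=\sum_i\lambda_ix^i_t\big/\sum_i\lambda_i$
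\ENDFOR
\end{algorithmic}
\end{algorithm}

Two inputs with very different frames at time $t$ may each seem to be ahead of the other. The next lemma shows that they must then oscillate.

\begin{lemma}\label{lem:chain}
Suppose that $\Lambda_t(x,y)\le r$ and $\Lambda_t(y,x)\le r$. There are indices $t=s_0\ge s_1\ge\cdots$ such that $x_{s_m}$ is within $mr$ of $x_t$ for even $m$, and within $mr$ of $y_t$ for odd $m$. In particular, $\|x_t-y_t\|\le2tr$.
\end{lemma}
\begin{proof}
Choose nondecreasing maps $f,g:[t]\to[t]$ with $\|x_s-y_{f(s)}\|\le r$ and $\|y_s-x_{g(s)}\|\le r$. Put $s_0=t$, $s_1=g(t)$ and $s_{m+2}=g(f(s_m))$. Since $f(t)\le t$, we have $s_2\le s_1\le s_0$. Monotonicity of $g\circ f$ then shows that the whole sequence is nonincreasing. The distance bounds follow from $\|x_{s_1}-y_t\|\le r$ and $\|x_{s_{m+2}}-x_{s_m}\|\le2r$. Finally, $s_m=s_{m+1}$ for some $m<t$, and then $\|x_t-y_t\|\le(2m+1)r$.
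\end{proof}

\begin{theorem}\label{thm:adapt}
Algorithm~\ref{alg:adapt} is a symmetric rule. If $d_\infty(x^i,z)\le\delta$ for all $i$, then for every $\rho\ge0$,
\[
d_\infty(M(x),z)\le3\delta+\max\big\{\rho,\ 18\,(\osc_\rho(z)+1)\,\delta\big\}.
\]
\end{theorem}
\begin{proof}
Fix $t$. A set of $\nu$ indices meets every set of $N+1-\nu$ indices. The triangle inequality for $\Lambda_t$ therefore gives
\begin{equation}\label{eq:mutual}
\Lambda_t(x^i,x^{j})\le r_i+r_{j}\qquad\text{for all }i,j .
\end{equation}

\emph{Continuity.} The $r_i$ are continuous, so $M_t$ is continuous where $r_\star>0$. Every index with $\lambda_i>0$ has $r_i\le2r_\star$. By \eqref{eq:mutual} and Lemma~\ref{lem:chain}, $\|M_t-x^j_t\|\le6Tr_j$ for all $j$ and all inputs. This proves continuity at the inputs where some $r_j$ vanishes. Symmetry is clear.

\emph{An input in median position.} Choose alignments $(l^i_t,h^i_t)$ of $x^i$ and $z$ with errors at most $\delta$, and define $(l_t,h_t)$ by \eqref{eq:median}. If $h_t^i\ge h_t^j$, then $\Lambda_t(x^i,x^j)\le2\delta$. Indeed, send $s\le t$ to the first index of $x^i$ matched with $l^j_s$. This map is nondecreasing, and its values are at most $t$ because $l^j_s\le h^i_t$. Consequently, an index $i_0$ with $h^{i_0}_t=h_t$ has $r_{i_0}\le2\delta$.

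By the intersection property above, some $j$ has $l^j_t\le l_t$ and $h^j_t\ge h_t$. The frames $z_k$ with $k\in[l_t,h_t]$ are thus within $\delta$ of $x^j_t$, hence within $2\delta$ of $z_{h_t}$. So they are within $3\delta$ of $x^{i_0}_t$.

\emph{The selected inputs.} Let $\lambda_i>0$ and $R=\|x^i_t-x^{i_0}_t\|$. It remains to bound $R$ by the maximum in the statement. We have $r_i\le4\delta$, so \eqref{eq:mutual} lets us apply Lemma~\ref{lem:chain} to $x^{i_0}$ and $x^i$ with $r=6\delta$. If $\delta=0$, then $R=0$. Otherwise assume $R>\rho$, and put $k_m=l^{i_0}_{s_m}$. These indices are nonincreasing, and $z_{k_m}$ is alternately within $(m+1)r$ of $x_t^{i_0}$ and of $x^i_t$. The first $\lfloor R/(3r)\rfloor$ of these frames alternate between two disjoint balls of radius $R/3$. Hence $\lfloor R/(3r)\rfloor\le\osc_\rho(z)$, which gives $R<18(\osc_\rho(z)+1)\delta$.
\end{proof}

Algorithm~\ref{alg:adapt} has no parameter, and it attains the optimal order on several classes of templates at once.

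\begin{corollary}\label{cor:rates}
\emph{(i)} Let $39\le m\le T$. On templates with $\osc_0(z)\le m$, Algorithm~\ref{alg:adapt} has $d_\infty$ distortion at most $39m$. Every unanimous symmetric rule has distortion at least $m/68$ on this class.

\emph{(ii)} Let $s\ge1$ be an integer and $T^{-s-1}\le\delta\le1$. Consider templates $z=(f(t/T))_{t\in[T]}$ with $\|f^{(s)}\|\le1$ on $[0,1]$, and inputs with $d_\infty(x^i,z)\le\delta$. The $d_\infty$ error of Algorithm~\ref{alg:adapt} is at most $C_s\delta^{s/(s+1)}$. If $N$ is even and $p>T'$, the worst error of every symmetric rule is at least $c_s\delta^{s/(s+1)}$. The positive constants depend only on $s$.
\end{corollary}
\begin{proof}
For (i), use Theorem~\ref{thm:adapt} with $\rho=0$, and Proposition~\ref{prop:veto} with $n=\lfloor(m-3)/12\rfloor$.

For the upper bound in (ii), suppose that $z$ alternates $m>s$ times between two balls with centers $a,b$ at distance $R\ge\rho$. At these $m$ points, the function $\langle f-(a+b)/2,(a-b)/R\rangle$ has alternating signs and absolute value at least $R/6$. Put $D=\lfloor(m-1)/s\rfloor$. Some $s+1$ consecutive points lie in an interval of length $1/D$. All terms of the divided difference on these points have the same sign, so $RD^s/6\le1/s!$. Thus $\osc_\rho(z)\le s+s(6/\rho)^{1/s}$. Apply Theorem~\ref{thm:adapt} with $\rho=\delta^{s/(s+1)}$.

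For the lower bound, fix a smooth $\psi:\R\to[0,1]$ that is supported in $[1/4,3/4]$ and equals $1$ on $[3/8,5/8]$. Let $H=\max\{1,\lfloor T\delta^{1/(s+1)}/4\rfloor\}$. Then $H\le T/4$ and $\delta^{1/(s+1)}/8\le H/T\le\delta^{1/(s+1)}$. Put
\[
a_t=A\,\psi(t/T)\cos(\pi t/H),\qquad A=c_s'(H/T)^s .
\]
A delay by $H$ frames gives $d_\infty(-a,a)\le A\|\psi'\|_\infty H/T$. For small $c'_s$, this is at most $\delta$, and $av$ is an admissible template for every unit vector $v$. Proposition~\ref{prop:cancel} gives an error of at least $\max_t|a_t|=A$.
\end{proof}

Part (ii) shows that the obstruction persists for smooth, finely sampled signals.

\paragraph{Complexity analysis}
Algorithm~\ref{alg:arc} takes $O(NTp)$ operations, since $\tau_t$ is nondecreasing. For Algorithm~\ref{alg:adapt}, we have $\Lambda_t(x,y)=D_{t,t}$, where $D_{a,0}=0$, $D_{0,b}=\infty$ for $b\ge1$, and
\[
D_{a,b}=\min\big\{D_{a-1,b},\ \max(D_{a,b-1},\|x_a-y_b\|)\big\}.
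\]
The total cost is $O(N^2T^2p)$.

\section{Consequences for Soft-DTW and STA barycenters}\label{s:sta}

\paragraph{Which methods are covered}
Run Algorithms 3 and 4 of \citet{janati22} on positive inputs, with equal weights, a uniform initialization and fixed numbers of iterations. The output is continuous and symmetric. This remains true if the positive parameters $\beta,\varepsilon,\gamma$ are continuous symmetric functions of the data. Gradient descent on a Soft-DTW loss from the Euclidean mean, with prescribed steps, is also a symmetric rule. Choosing among $J$ parameter values or stopping times is discontinuous, but it is covered by Proposition~\ref{prop:many} when $p>2J$.

Exact minimizers are covered when they are unique. Propositions~\ref{prop:cancel} and~\ref{prop:many} use only a compact family of inputs. Suppose that $\mathcal L$ is continuous, and that on this family the minimizers of \eqref{eq:frechet} in $\X_{T'}$ are unique and bounded. They then form a map with closed graph and bounded range, which is continuous. So no loss with unique barycenters of this kind can avoid the lower bounds.

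\paragraph{The Fr\'echet objective}
The same price appears if a rule is judged by the objective \eqref{eq:frechet} itself.

\begin{corollary}
Fix an even $N$, and let $p>T=T'\ge39$ and $\mathcal L=d_2^2$. The best approximation ratio for \eqref{eq:frechet} achieved by a symmetric rule is $\Theta(T^2)$.
\end{corollary}
\begin{proof}
Let $F$ be the objective. On the inputs of Proposition~\ref{prop:cancel} with $a=\bar w$, we have $F(M)\ge4n$ and $F(\bar wv)\le T/n^2$. This gives the lower bound.

Conversely, let $z$ minimize $F$ over $\X_T$, and put $\delta=\max_id_2(x^i,z)$, so that $\delta^2\le NF(z)$. By \eqref{eq:5E}, Algorithm~\ref{alg:arc} has $d_\infty(M,x^i)\le6\sqrt{2T}\,\delta$ for each $i$. Hence $F(M)\le144NT^2F(z)$.
\end{proof}

\paragraph{Transport costs}
STA compares frames $a,b\in\R^p_+$ through the debiased unbalanced cost
\begin{align*}
\uot(a,b)&=U(a,b)-\tfrac12U(a,a)-\tfrac12U(b,b),\\
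U(a,b)&=\min_{P\ge0}\ \varepsilon\,\mathrm{KL}(P|K)+\gamma\,\mathrm{KL}(P\mathbf 1|a)+\gamma\,\mathrm{KL}(P^\top\mathbf 1|b),
\end{align*}
where $K$ is the symmetric Gibbs kernel of the ground cost. Let $\dtw(x,z;\uot)$ be the least total cost of an alignment.

\begin{corollary}
Let $K$ be positive definite, $N$ even, $T\ge39$ and $p>2J$. Let $M^1,\dots,M^J$ be symmetric rules from positive series to nonnegative series. There are positive inputs and a positive template $z$ such that, for an absolute constant $c>0$,
\[
\min_r\dtw(M^r(x),z;\uot)>c\,T\min(p/J,T)\,\max_i\dtw(x^i,z;\uot).
\]
\end{corollary}
\begin{proof}
Fix a positive frame $\mu$. Near $(\mu,\mu)$, the dual problem for $U$ is smooth and has a negative definite Hessian. By the implicit function theorem, $\uot$ is smooth there.

Let $c_a$ be the symmetric scaling of $a$, defined by $a=c_a^{1+\varepsilon/\gamma}\odot Kc_a$ with entrywise operations. In their proof of non-negativity, \citet{janati20} show that
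\[
\uot(a,b)\ge\tfrac\varepsilon2\langle c_a-c_b,K(c_a-c_b)\rangle\qquad(a,b\in\R_+^p).
\]
The frame $a$ is a locally Lipschitz function of $c_a$, and $c_b$ is bounded for $b$ near $\mu$. Hence $\uot(a,b)\ge c'\min(1,\|a-b\|)^2$ for all $a$ and all $b$ near $\mu$, with $c'>0$.

In particular, half the Hessian of $\uot(\cdot,\mu)$ at $\mu$ is the square of a Euclidean norm $|\cdot|$. Combine Taylor's formula near $\mu$ with the previous bound away from $\mu$. For a small $\alpha>0$ and all $b$ with $|b-\mu|\le\alpha$, this gives
\[
\uot(a,b)\le2|a-b|^2\ \text{ if }|a-\mu|\le\alpha,
\qquad
\uot(a,b)\ge\tfrac12\min(|a-b|,\alpha)^2\ \text{ for all }a .
\]
Apply Proposition~\ref{prop:many} in the coordinates $(a-\mu)/\alpha$, with the norm $|\cdot|$ and the largest $n$. Its inputs stay within distance $\alpha$ of $\mu$, so they are positive. Each input has cost at most $2T\alpha^2/n^2$, and each output has cost at least $k\alpha^2/128$. Since $n\ge T/17$ and $k\ge\min(p/J,T)/17$, the claim follows.
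\end{proof}

\section{Conclusion}

Continuity, equal treatment of the recordings and a distortion independent of $T$ cannot be had together in the discrete Fr\'echet distance, in any dimension. The same holds for every $\ell^q$ version of DTW when $N$ is even and $p\ge T$. In both cases the optimal distortion is $\Theta(T)$. For the Fr\'echet distance, it is governed by the number of oscillations of the template. Soft alignments may serve well for transient signals, but for oscillating ones no tuning removes the worst-case failure.

For finite $q$, our bounds do not match when $p\ll T$ or when $N$ is odd, except in the setting of Proposition~\ref{prop:dold}. The optimal order in these cases remains open.

\end{document}
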